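\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\St}{\operatorname{St}}
\newcommand{\diam}{\operatorname{diam}}

\title{\bf Measuring Dimension via the Second Term\\ of the Maximal Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the first two terms of the expected maximal discrepancy between two half samples of size $n$, the curve used to measure the Vapnik-Chervonenkis (VC) dimension. For classifiers built from $d$ axis-parallel cuts, such as boxes or decision trees with separated thresholds, it equals $w/\sqrt{2n}-d/(2n)+O(n^{-1-\gamma})$ for some $\gamma>0$. The amplitude $w$ depends on the class and on the input distribution. The second coefficient is exactly $d$, for every positive Lipschitz input density and any number of variables. The same correction applies to the law of the discrepancy. This gives a consistent estimator of $d$ that needs no calibration.
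\end{abstract}

\section{Complexity and Its Measurement}

Selecting a model by its complexity requires a number for the complexity of each candidate. The usual number is the VC dimension $d_{VC}$. It is known exactly for few classes, so Vapnik, Levin and Le Cun (1994) proposed to measure it. Draw $2n$ inputs, label them by coin tosses, and find the largest difference between the error rates of one classifier on the two halves of the sample. Let $\Delta(n)$ be the expectation of this difference. Their hypothesis was that $\Delta(n)$ is a universal function of $n/d_{VC}$, with constants that can be calibrated once. Shao et al.\ (2000) studied the choice of the sample sizes, or design points. McDonald et al.\ (2011) proved that the resulting estimator concentrates, taking the form of the curve as given.

Mpoudeu and Clarke (2018) brought the method to model selection in regression. They fit $c\sqrt{(d/n)\log(2ne/d)}$ to a cross-validated discrepancy, leave the amplitude $c$ free, and suggest trees as a further application. There is a good reason to free the amplitude. By Donsker's theorem $\sqrt{2n}\,\Delta(n)$ converges to a Gaussian width $w$, which is not a function of the dimension. But the same convergence shows that $\Delta(n)$ has no logarithmic factor from which $d$ could be read. So their proposal raises a question. Once the amplitude is given up, does the curve still contain the dimension?

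We show that for axis-parallel classifiers it contains the dimension exactly. If the classifiers have $d$ cuts, then
\begin{equation}\label{main}
\Delta(n)=\frac{w}{\sqrt{2n}}-\frac{d}{2n}+O(n^{-1-\gamma}).
\end{equation}
For boxes, $d=d_{VC}$. For trees, $d$ is the number of splits. The coefficient does not depend on the input density, on the number of variables, or on how the cuts are combined.

With one input variable, terms of this kind are classical. They are the corrections to the Brownian approximation of the maximum of a random walk; see Siegmund (1979) and Asmussen et al.\ (1995). For scan statistics, Hogan and Siegmund (1986) and Loader (1991) give large deviation approximations with a random walk correction for each boundary of the scanning set. These concern the far tail and do not determine the mean. For the bulk of the distribution in several variables, the results we know are error bounds. Chernozhukov et al.\ (2014) approximate the supremum of an empirical process over a VC class by its Gaussian limit at rate $n^{-1/6}$, up to logarithms. The recent central limit theorems of Chernozhukov et al.\ (2026) and Lopes and Masini (2026) reach $n^{-1/2}$, up to logarithms, for maxima with general covariance. On that scale the second term of \eqref{main} has order exactly $n^{-1/2}$, so it lies inside their error. We identify the term and bound the remainder by a smaller power of $n$.

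Our strategy is to study ties. An exact identity writes the distance to the Gaussian limit in terms of the region where the best fitting classifiers disagree. If two distant classifiers tie, this region is large, but its contribution cancels on average. If the tie is local, the region consists of one thin slab per cut. A slab with $q$ sample points inside it is made of $q+1$ spacings, and the extra spacing contributes one unit per cut.

The paper is organized as follows. Sec.~\ref{sec2} states the main theorem, proves the identity, and defines the estimator. Sec.~\ref{sec3} proves the expansion and the consistency of the estimator. Sec.~\ref{sec4} gives examples, and Sec.~\ref{sec5} discusses the scope of the result.

\section{Deriving a Criterion for Estimating the Dimension}\label{sec2}

\subsection{The two-term expansion}

Let $P$ be a distribution on $[0,1]^k$ with a strictly positive Lipschitz density. A \emph{grid classifier} $f$ places cuts $0<\theta_{i,1}<\dots<\theta_{i,d_i}<1$ on axis $i$, for each $i\le k$, and gives a label $\pm1$ to each cell of the resulting grid. A point on a cut belongs to the cell on its left. We require every cut to separate at least one pair of adjacent cells with different labels. The \emph{shape} of $f$ is $(d_1,\dots,d_k)$ together with the table of labels, and $d(f)=\sum_i d_i$. We consider two kinds of class $\F$.

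\begin{description}
\item[Model I.] Fix a finite nonempty set of shapes, and $\delta>0$ with $(d_i+1)\delta<1$ for all of them. Then $\F=\F_\delta$ consists of all grid classifiers of these shapes whose cells have all sides at least $\delta$.
\item[Model II.] $\F$ consists of all classifiers equal to $+1$ on an axis-parallel box in $[0,1]^k$ and $-1$ elsewhere. The sides are unrestricted, and we put $d(f)=2k$.
\end{description}

Let $X_1,X_2,\dots$ be independent draws from $P$, let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, and write
$$
S_N(f)=\sum_{i=1}^N\epsilon_if(X_i),\qquad M_N=\max_{f\in\F}S_N(f),\qquad \xi_N=\frac{M_N}{\sqrt N}.
$$
The error of $f$ at $(x,y)$ is $(1-yf(x))/2$. Reversing the labels in the first half sample therefore gives $\Delta(n)=EM_{2n}/(2n)$.

Let $G$ be the continuous centered Gaussian process on $\F$ with covariance $\int fg\,dP$. Put $\xi=\sup_\F G$ and $w=E\xi$. Since $\F$ is a VC class, $0\le EM_N\le C\sqrt N$ and $\xi_N$ converges in law to $\xi$; see van der Vaart and Wellner (1996), Part 2. By the bounded differences inequality, each moment of $\xi_N$ is bounded in $N$. Call $\varphi:\mathbb R\to\mathbb R$ a \emph{test function} if it has bounded derivatives of orders one to five.

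\begin{theorem}\label{thm}
Assume Model I or Model II.
\begin{enumerate}
\item Suppose that $d(f)=d$ for all $f\in\F$. There is $\gamma=\gamma(k,d)>0$ such that, for every test function $\varphi$,
$$
E\varphi\Big(\frac{M_N+d}{\sqrt N}\Big)=E\varphi(\xi)+O(N^{-1/2-\gamma}).
$$
In particular, $EM_N=w\sqrt N-d+O(N^{-\gamma})$, and \eqref{main} holds.
\item In Model I with shapes of different sizes, $EM_N=w\sqrt N-E\,d(f^*)+o(1)$, where $f^*$ is the almost surely unique maximizer of $G$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} Part 1 says that adding $d$ to $M_N$ is the right continuity correction, although the limit law depends on $P$ and is generally not explicit. Part 2 says what the experiment measures on a mixed list of models: the mean number of cuts used by the winner.

\subsection{An identity for the error of the Gaussian limit}

Let $\cE_N$ be the set of maximizers of $S_N$, and let
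$$
D_N=\{x: f(x)\ne g(x)\text{ for some }f,g\in\cE_N\}.
$$
For $f\in\cE_N$, let $A_N$ count the $i\le N$ with $X_i\in D_N$ and $f(X_i)=\epsilon_i$. This does not depend on $f$, since all maximizers agree off $D_N$ and match equally many signs. Define
$$
Z_N=NP(D_N)-2A_N .
$$

\begin{proposition}\label{identity}
For every test function $\varphi$, uniformly in $m'>m\ge2$,
\begin{equation}\label{id}
E\varphi(\xi_{m'})-E\varphi(\xi_m)=\sum_{N=m+1}^{m'}\frac{E[\varphi'(\xi_N)Z_N]}{2N^{3/2}}+O(1/m).
\end{equation}
\end{proposition}

\noindent{\bf Remark:} The proof uses leave-one-out counting, as in the identity of Efron (1965) for convex hulls. It averages a forward and a backward increment, in the spirit of Lyons and Zheng (1988).

\begin{proof}
The jump $J=M_N-M_{N-1}$ is $\pm1$. It is $+1$ exactly when some $f\in\cE_{N-1}$ has $f(X_N)=\epsilon_N$. It is also $+1$ exactly when every $f\in\cE_N$ has $f(X_N)=\epsilon_N$. The number of indices matched by every member of $\cE_N$ is $(N+M_N)/2-A_N$. Independence and exchangeability, respectively, give for any function $\psi$
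\begin{equation}\label{fb}
E[\psi(M_{N-1})J]=E[\psi(M_{N-1})P(D_{N-1})],\qquad
E[\psi(M_N)J]=E\Big[\psi(M_N)\frac{M_N-2A_N}{N}\Big].
\end{equation}
Taking $\psi=1$ shows that $EP(D_N)=O(N^{-1/2})$ and $EA_N=O(N^{1/2})$.

The increment $h=\xi_N-\xi_{N-1}$ has the two expansions
$$
h=\frac{J}{\sqrt N}-\frac{\xi_{N-1}}{2N}+O\Big(\frac{|\xi_{N-1}|}{N^2}\Big)
=\frac{J}{\sqrt{N-1}}-\frac{\xi_N}{2N}+O\Big(\frac{|\xi_N|}{N^2}\Big).
$$
By Taylor's formula,
$$
\varphi(\xi_N)-\varphi(\xi_{N-1})=\tfrac12\varphi'(\xi_{N-1})h+\tfrac12\varphi'(\xi_N)h-\tfrac1{12}\varphi'''(\xi_{N-1})h^3+O(h^4).
$$
The last two terms have mean $O(N^{-2})$, by $J^3=J$ and the first formula in \eqref{fb}. Use the first expansion of $h$ in the first term, and the second expansion in the second term. With $v_N=E[\xi_N\varphi'(\xi_N)]$, \eqref{fb} gives
$$
E\varphi(\xi_N)-E\varphi(\xi_{N-1})=\frac{E[\varphi'(\xi_{N-1})P(D_{N-1})]}{2\sqrt N}-\frac{E[\varphi'(\xi_N)A_N]}{N^{3/2}}+\frac{v_N-v_{N-1}}{4N}+O(N^{-2}).
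$$
Now sum over $N$. As $v_N$ is bounded, the third term sums by parts to $O(1/m)$. Replacing $N-1$ by $N$ in the first term also costs $O(1/m)$ in total.
\end{proof}

It remains to show that $Z_N$ has mean close to $d$, on average over $N$. Before doing so we record the estimator that results.

\subsection{An estimator of the dimension}

Two design points are enough to eliminate the unknown amplitude from \eqref{main}.

\begin{description}
\item[Algorithm \#1.] {\bf Inputs:} an exact empirical risk minimizer for $\F$, a source of draws from $P$, a design point $n$, and a number $W$ of replicates.
\item[1] Draw $2n$ inputs with fair random labels and compute the maximal discrepancy between the halves.
\item[2] Repeat Step 1 independently $W$ times and call the average $\hat\Delta(n)$.
\item[3] Obtain $\hat\Delta(4n)$ in the same way, with new draws.
\item[4] Return the integer $\hat d$ nearest to $8n\hat\Delta(4n)-4n\hat\Delta(n)$.
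\end{description}

\section{Proof of the Expansion and of Consistency}\label{sec3}

\subsection{Notation}

Let $\lambda$ be large. The sample size $N$ is either equal to $\lambda$ or Poisson with mean $\lambda$, and statements hold in both cases unless we say otherwise. We drop the subscript $N$ and put
$$
\mu=\lambda P,\qquad Z=\mu(D)-2A,\qquad \cE_t=\{f:S(f)\ge M-t\}.
$$
By parity, $\cE_1=\cE$. Write $N(B)$ for the number of sample points in $B$, and let $d$ be the largest value of $d(f)$.

Let $L=\lambda^\kappa$, where the small constant $\kappa>0$ is chosen last. We write $u\lesssim v$ if $u\le L^Cv$ for all large $\lambda$, where $C$ depends only on $k$ and $d$. Thus $\lesssim$ absorbs constants and logarithms. The exponents $C_0,C_1,C_2$ below also depend only on $k$ and $d$. A quantity is \emph{negligible} if it decays faster than every power of $\lambda$. Since $|Z|\le\lambda+2N$, we may discard polynomially many events of uniformly negligible probability.

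Call a set \emph{simple} if it is a Boolean combination of boxes whose number is bounded by a sufficiently large constant depending on $k$ and $d$. Let $\Omega$ be the event that, for every simple set $B$ and each sign, the number of points in $B$ with that sign is
\begin{equation}\label{omega}
\mu(B)/2+O\big(L\sqrt{\mu(B)}+L\big).
\end{equation}
Bernstein's inequality and a union bound over boxes with corners on a grid of mesh $\lambda^{-2}$ show that $\Pr(\Omega^c)$ is negligible. Pathwise bounds below are asserted on $\Omega$.

In Model II put $\delta=L^{-5}$. A maximizing box is one with the largest sum of signs. On $\Omega$, any box with a side shorter than $2\delta$ has sum $O(\sqrt\lambda L^{-3/2})$. Now cut the cube into $\lceil L\rceil$ equal slabs. Given typical counts, each slab independently has sum at least $\sqrt\lambda/L$ with probability bounded below. So, up to negligible probability, every maximizing box has all sides at least $2\delta$. From here on we restrict Model II to boxes with sides at least $\delta$, and regard them as one shape with $2k$ cuts.

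Number the shapes $1,2,\dots$. Identify a classifier of shape $s$ and cuts $\theta$ with the point $\lambda(s,\theta)\in\mathbb R^{1+d}$, padded with zeros if necessary. Let $\rho$ be the sup-norm distance and $\cB(f,r)$ the closed ball in $\F$. A set $Q\subset\F$ of diameter less than $\lambda$ has a single shape. Let $\St(Q)$ be the union of the slabs swept out by its cuts. For larger $Q$, let $\St(Q)=[0,1]^k$. All members of $Q$ agree off $\St(Q)$, and
\begin{equation}\label{geom}
\mu(\St(Q))\lesssim\diam Q,\qquad \mu(f\ne g)\gtrsim\rho(f,g).
\end{equation}

The first bound is clear. For the second, put $u=\min\{\rho(f,g)/\lambda,\delta/4\}$. In Model II one box has a slice of volume at least $u\delta^{k-1}$ outside the other. In Model I, suppose that a cut of one classifier is at distance at least $u$ from all cuts of the other on the same axis. The first classifier changes label across a face of area at least $\delta^{k-1}$, and the second does not. So they disagree on volume at least $u\delta^{k-1}$. Otherwise the cuts are matched one to one at distances less than $u$. Then the tables must differ, and the classifiers disagree on a box with sides at least $\delta/2$.

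By \eqref{geom} we can fix $C_0\ge 1$ such that
\begin{equation}\label{core}
\mu(\St(Q))\le\mu(f\ne g)/10\quad\text{whenever}\quad\diam Q\le4L^{-C_0}\rho(f,g).
\end{equation}

Finally, we need a rule for breaking ties. Given the inputs, group the classifiers by the unit lattice cube containing them and by the labels they give to the inputs. Choose one representative from each of these finitely many groups. Order the representatives by one of the $1+d$ coordinates, increasing or decreasing, with a fixed rule for equal values. The first representative in $\cE$ is the \emph{anchor} $a$ for that order. Unless we specify an order, we use a fixed one. If $\cE$ consists of two parts separated by a gap greater than $1$ in some coordinate, then each part contains the anchor for one of the $2(1+d)$ orders.

\subsection{The probability of ties}

The next lemma is a conditional Littlewood--Offord bound. It uses monotonicity in the tradition of Erd\H{o}s (1945); see O'Donnell et al.\ (2019) for related bounds for polytopes.

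\begin{lemma}\label{hazard}
Let $\tau$ be uniform on $\{-1,1\}^N$ and let $\cU$ be an increasing event. Let $\sigma_1,\dots,\sigma_q$ be the sums of $\tau$ over disjoint index sets of sizes $m_1,\dots,m_q$. Let $\Pr'$ denote probability given all other coordinates. If $\Lambda\ge1$ and $s_j\le\Lambda\sqrt{m_j}$ for all $j$, then
$$
{\Pr}'(\cU,\ \sigma_1=s_1,\dots,\sigma_q=s_q)\le{\Pr}'(\cU)\prod_{j=1}^q\min\{1,32\Lambda/\sqrt{m_j}\}.
$$
\end{lemma}

\begin{proof}
Flipping a randomly chosen minus sign shows that $\Pr'(\cU\mid\sigma=s)$ increases in each $s_j$. Hence $\Pr'(\cU)\ge\Pr'(\cU\mid\sigma=s)\prod_j\Pr(\sigma_j\ge s_j)$. For a sum $\sigma$ of $m$ signs,
$$
\frac{\Pr(\sigma=u+2)}{\Pr(\sigma=u)}=\frac{m-u}{m+u+2}\ge1-\frac{2(u_++1)}{m}.
$$
So, if $s\le\Lambda\sqrt m$, each of the next $\lfloor\sqrt m/(16\Lambda)\rfloor$ values has at least half the probability of $s$. This gives $\Pr(\sigma=s)\le32\Lambda m^{-1/2}\Pr(\sigma\ge s)$.
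\end{proof}

\begin{lemma}\label{ties}
There is $C_1\ge1$ such that the following hold for any of the anchors $a$, all $K,t,t'\ge1$, and $0<\eta\le1$.
\begin{enumerate}
\item[(a)] For $\cH\subset\F$, $\Pr(a\in\cH,\ \cE_t\not\subset\cB(a,K))\lesssim tK^{-1/2}\Pr(a\in\cH)$, up to a negligible term.
\item[(b)] If $0<r\le KL^{-C_0}$, the probability that $\cE_t\not\subset\cB(a,K)$ and $\cE_{t'}$ meets $\cB(a,2r)\setminus\cB(a,r)$ is $\lesssim tt'(Kr)^{-1/2}$.
\item[(c)] The probability that $\cB(a,K)$ contains $b\in\cE_t$ and $c\in\cE_{t'}$, with $a,b,c$ pairwise at least $\eta K$ apart, is $\lesssim\eta^{-C_1}tt'/K$.
\item[(d)] The probability that $\cB(a,K)$ contains five maximizers, including $a$, pairwise at least $\eta K$ apart, is $\lesssim\eta^{-C_1}K^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on inputs whose counts are consistent with \eqref{omega}. Fix a representative $f$ and put $\tau_i=\epsilon_if(X_i)$. Raising $\tau_i$ decreases no difference $S(f)-S(g)$, so $\cU=\{a=f\}$ is increasing. We prove each bound on $\cU$, with a factor $\Pr(\cU)$, and then sum over $f$.

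For a simple set $B$, let $\sigma_B=\sum_{X_i\in B}\tau_i$. On $\Omega$ we have $|\sigma_B|\le L^2\sqrt{N(B)}$, so only such values need be considered. Also $N(B)\ge\mu(B)/2$ when $\mu(B)\ge L^3$. Thus the factor for $B$ in Lemma~\ref{hazard} is $\lesssim\mu(B)^{-1/2}$. For $Q\subset\F$, put $\Gamma_Q=S(f)-\max_QS$. On $\cU$, the set $\cE_t$ meets $Q$ only if $0\le\Gamma_Q\le t$.

(a) For each $K'=2^jK$, $j\ge0$, divide $\cB(f,2K')\setminus\cB(f,K')$ into $\lesssim1$ sets $Q$ of diameter at most $K'L^{-C_0}$. For $g\in Q$, the set
$$
B=\{f\ne g\}\setminus\big(\St(Q)\cup\St(\cB(f,2K'L^{-C_0}))\big)
$$
has $\mu(B)\gtrsim K'$, by \eqref{geom} and \eqref{core}. Every member of $Q$ equals $-f$ on $B$. Hence $\Gamma_Q-2\sigma_B$ depends only on the signs outside $B$. Given those signs, $0\le\Gamma_Q\le t$ allows at most $t+1$ values of $\sigma_B$. Apply Lemma~\ref{hazard}, and sum over $Q$ and $K'$.

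(b) Divide $\cB(f,2r)\setminus\cB(f,r)$ in the same way, into sets $Q'$ with corresponding sets $B'$. Both $\Gamma_{Q'}$ and $\sigma_{B'}$ depend only on signs in $\St(\cB(f,2r))$, which is disjoint from every $B$ in (a). We may therefore apply Lemma~\ref{hazard} first to $B$ and then to $B'$.

(c), (d) Divide $\cB(f,K)$ into $\lesssim\eta^{-1-d}$ sets of diameter at most $\eta KL^{-C_0}$. Fix the sets $Q_1,\dots,Q_q$ containing the points other than $f$, where $q=2$ or $q=4$. Remove all the $\St(Q_l)$ from the cube. Divide the rest into $2^q$ simple atoms, according to which $Q_l$ disagree with $f$. By \eqref{geom} and \eqref{core}, any two of $f,Q_1,\dots,Q_q$ disagree on an atom of mass $\gtrsim\eta K$.

Form the $0$--$1$ matrix whose row $l$ records the large atoms on which $Q_l$ disagrees with $f$. Its rows are distinct and nonzero. A linear space of dimension $j$ contains at most $2^j$ binary vectors, so the rank is $2$ when $q=2$ and at least $3$ when $q=4$. Choose a nonsingular minor of size $2$ or $3$, respectively, and condition on the signs outside its atoms. The corresponding $\Gamma_{Q_l}$ then determine the sums over those atoms. Lemma~\ref{hazard} gives the factor $\lesssim tt'(\eta K)^{-1}$ or $\lesssim(\eta K)^{-3/2}$. Sum over $Q_1,\dots,Q_q$.
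\end{proof}

Put $\beta=1/(4C_1)$ and $\alpha=\beta/(2C_1)$. Consider scales $L^{C_2}\le K\le\diam\F$, where $C_2$ is large enough that $K^{\alpha/2}$ exceeds the fixed powers of $L$ in \eqref{geom} and \eqref{core} by a factor $L^2$. Define
$$
F_K=\{K\le\diam\cE<2K\},\qquad r=K^{1-\alpha}.
$$
On $F_K$, let $b$ be a representative in $\cE$ farthest from $a$, so that $\rho(a,b)>K/3$. Then
\begin{equation}\label{three}
\Pr(F_K)\lesssim K^{-1/2},\qquad
\Pr\big(F_K,\ \cE_t\not\subset\cB(a,r)\cup\cB(b,r)\big)\lesssim tK^{-1+\beta/2}.
\end{equation}
The first bound is (a). For the second, use (c) if the third point is within $4L^{C_0}K$ of $a$. Otherwise use (b), with $b$ as the nearer point.

We next show that one pair of maximizers accounts for almost all of $Z$. Put
$$
Z^\circ=\mu(a\ne b)-N(a\ne b).
$$
On $F_K$ we have $|Z^\circ|\lesssim\sqrt K$, by \eqref{omega}.

\begin{lemma}\label{pair}
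$E[\,|Z-Z^\circ|;F_K]\lesssim K^{-\alpha/2}$.
\end{lemma}

\begin{proof}
For a set $B$, let $z(B)=\mu(B)-2\#\{i:X_i\in B,\ \epsilon_i=a(X_i)\}$. Then $Z=z(D)$. Also $Z^\circ=z(\{a\ne b\})$, because $S(a)=S(b)$. If $B$ is simple, \eqref{omega} gives $|z(B)|\lesssim\sqrt{\mu(B)}+1$, and $|z(B')|\lesssim\mu(B)+1$ for every $B'\subset B$.

Let $r_*$ be the least radius with $\cE\subset\cB(a,r_*)\cup\cB(b,r_*)$. The set $D\setminus\{a\ne b\}$ lies in the slabs of these two balls, so $|Z-Z^\circ|\lesssim r_*+1$.

First suppose that $r_*\le r$. The case $r_*\le2$ contributes $\lesssim K^{-1/2}$. If $r'<r_*\le2r'$, one of the two parts of $\cE$ has diameter greater than $r'$. Choose an order whose anchor lies in that part. This anchor has one maximizer at distance in $(r'/2,4r']$ and another at distance greater than $K/4$. By (b), the probability is $\lesssim(Kr')^{-1/2}$. Summing over dyadic $r'$ gives a contribution $\lesssim\sqrt{r/K}=K^{-\alpha/2}$.

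The case $r_*>r$ has probability $\lesssim K^{-1+\beta/2}$, by \eqref{three}. Take a maximal $K^{1-\beta}$-separated subset of $\cE$ containing $a$. If it has at most four points, then $D$ is the union of a simple set of mass $\lesssim K$ and a subset of slabs of mass $\lesssim K^{1-\beta}$. Thus $|Z-Z^\circ|\lesssim K^{1-\beta}$, and the contribution is $\lesssim K^{-\beta/2}$. If it has at least five points, use $|Z-Z^\circ|\lesssim K$ and (d). The contribution is then $\lesssim K^{1+C_1\beta-3/2}=K^{-1/4}$.
\end{proof}

When $\diam\cE<L^{C_2}$ we have $|Z|\lesssim1$. Summing Lemma~\ref{pair} and $E[|Z^\circ|;F_K]\lesssim1$ over dyadic $K$ therefore gives the first of the following bounds. The second follows by letting $m'\to\infty$ in \eqref{id}:
\begin{equation}\label{crude}
E|Z|\lesssim1,\qquad E\varphi(\xi_m)-E\varphi(\xi)=O(m^{-1/2+C\kappa}).
\end{equation}
Proposition~\ref{identity} used only four derivatives, so the second bound also holds for $\varphi'$. In Model I, both bounds are uniform under small changes of $\delta$.

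\subsection{Distant ties cancel}

A tie at scale $K$ has probability about $K^{-1/2}$ and makes $|Z|$ about $K^{1/2}$. So every scale could contribute as much as the constant we seek. The next result supplies the needed cancellation.

\begin{proposition}\label{far}
Let $N$ be Poisson, and let $\psi$ be a function of $(M,\cE)$ with $|\psi|\le1$. For $K\ge L^{C_2}$,
$$
|E[\psi Z;F_K]|\lesssim K^{-\alpha/4}.
$$
\end{proposition}

\begin{proof}
We may assume that $\psi$ vanishes off $F_K$. By Lemma~\ref{pair}, we may replace $Z$ by $Z^\circ$. The plan is to resample the number of points between the two maximizers while preserving the tie.

\emph{Step 1: fixing the region.} Let $R=K^{1-\alpha/2}$ and $t=L^CK^{1/4}$, with $C$ determined in Step 2. Partition $\F$ into cells by a lattice of cubes of side $R$ with an independent uniform shift. Let $F_K^*$ be the event that $F_K$ holds and $\cE_t$ is not contained in the two cells of $a$ and $b$. A ball of radius $r$ is split by the lattice with probability $O(r/R)$. So \eqref{three} gives
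\begin{equation}\label{bad}
\Pr(F_K^*)\lesssim tK^{-1+\beta/2}+K^{-1/2}r/R\lesssim K^{-1/2-\alpha/2}.
\end{equation}

For each unordered pair of cells $Q,Q'$ at distance in $[K/2,2K]$, let $T=T_{QQ'}$ be the event that $\cE$ lies in $Q\cup Q'$ and meets both cells. These events are disjoint and cover $F_K\setminus F_K^*$. Let $B$ be the set outside $\St(Q)\cup\St(Q')$ on which the two cells disagree. Then $m=\mu(B)$ satisfies $0<m\lesssim K$. Fix $f\in Q$. Let $U$ and $V$ count the points of $B$ whose signs agree and disagree with $f$, and put $\sigma=U-V$.

On $T\cap F_K$, the set $\{a\ne b\}$ is the union of $B$ and a simple set of mass $\lesssim R$. By \eqref{omega} and $S(a)=S(b)$,
$$
|Z^\circ-(m-N(B))|\lesssim\sqrt R,\qquad|\sigma|\lesssim\sqrt R .
$$
Since $\sqrt R\Pr(F_K)+\sqrt K\Pr(F_K^*)\lesssim K^{-\alpha/4}$, it suffices to bound the sum over pairs of $E[\psi\,(m-N(B));T]$.

\emph{Step 2: resampling.} Fix the shift and the pair. Let $\cG$ be generated by $\sigma$ and the signed points outside $B$. The restriction of $S$ to $Q\cup Q'$ is $\cG$-measurable. Let $\psi_0$ be $\psi$ evaluated at the maximum and the set of maximizers of this restriction. Then $\psi=\psi_0$ on $T$.

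Given $\cG$, the weight of $(U,V)=(u,v)$ is proportional to $(m/2)^{u+v}/(u!\,v!)$ on $u-v=\sigma$. Shifting both indices gives
$$
E[UV\mid\cG]=m^2/4,\qquad E[(U+1)^{-1}(V+1)^{-1}\mid\cG]\le4/m^2 .
$$
We have $N(B)^2=\sigma^2+4UV$ and $(N(B)+2)^2\ge4(U+1)(V+1)$. So Jensen's inequality gives
\begin{equation}\label{mean}
m-2\le E[N(B)\mid\cG]\le m+|\sigma|.
\end{equation}

Draw a conditionally independent copy $(U',V')$ of $(U,V)$. Take two independent sequences of draws from $P(\cdot\mid B)$, one for agreeing points and one for disagreeing points. The original sample uses their first $U$ and $V$ terms. A primed sample uses their first $U'$ and $V'$ terms, and the same points outside $B$. The two samples are exchangeable given $\cG$, and $S'=S$ on $Q\cup Q'$.

Up to negligible probability, the samples differ by $|U-U'|\lesssim\sqrt K$ pairs of points. For any $g\in\F$, each pair adds an independent, symmetric, bounded term to $S'(g)-S(g)$. Condition on the unordered pairs, on which $\F$ has polynomially many labelings. Hoeffding's inequality and a union bound give $\sup_\F|S'-S|\le t$, up to negligible probability, for a suitable $C$.

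If $T$ holds and its primed version $T'$ fails, some $g\notin Q\cup Q'$ has $S'(g)\ge M$. Then $g\in\cE_t$. So $(T\setminus T')\cap\{\psi_0\ne0\}$ lies in $T\cap F_K^*$, up to negligible probability.

\emph{Step 3: cancellation.} By exchangeability,
$$
E[\psi_0(m-N(B))1_T]=E[\psi_0(m-N'(B))1_T]+E[\psi_0(m-N'(B))(1_{T'}-1_T)].
$$
Given $\cG$, the count $N'(B)$ is independent of $T$. By \eqref{mean}, the first term has absolute value $\lesssim\sqrt R\Pr(T\cap F_K)$. By Step 2 and exchangeability, the second has absolute value $\lesssim\sqrt K\Pr(T\cap F_K^*)$. Both bounds hold up to negligible terms. Sum over pairs, average over the shift, and use \eqref{three} and \eqref{bad}.
\end{proof}

\subsection{Nearby ties count the cuts}

We first check that the spacing constraint is rarely active. This is the only place where continuity of the density is used.

\begin{lemma}\label{boundary}
In Model I, let $h=\lambda^{-1/2}$, and let $\cH$ be the set of classifiers having a cell side shorter than $\delta+h/2$. Then $\Pr(a\in\cH)\lesssim\lambda^{-1/4}$.
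\end{lemma}

\begin{proof}
Map $f\in\F_\delta$ to $f'\in\F_{\delta+h}$ by replacing each cell side $s$ on axis $i$ by $\delta+h+c_i(s-\delta)$. Here $c_i=1-O(h)$ makes the sides sum to one. Every cut moves by $O(h)$. We claim that
$$
P(f\ne g)\le(1+O(h))\,P(f'\ne g').
$$
Suppose that $f$ and $g$ have the same shape and $\rho(f,g)\le\lambda\delta/2$, and overlay their grids. Each side of a resulting cell is either a difference of corresponding cuts, which the map multiplies by $c_i$, or has length at least $\delta/2$. The density is positive and Lipschitz, so the mass of each cell changes by a factor $1+O(h)$. For all other pairs, $P(f\ne g)$ is bounded below and changes by $O(h)$. This proves the claim.

The Sudakov--Fernique inequality states that the expected supremum of a centered Gaussian process increases with the variances of its increments (Adler and Taylor, 2007, Sec.~2.2). Hence the widths of $\F_\delta$ and $\F_{\delta+h}$ differ by $O(h)$. Let $M'$ be the maximum of $S$ over $\F_{\delta+h}$. By \eqref{crude}, $E[M-M']\lesssim1$.

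The sets $\cH$ and $\F_{\delta+h}$ are at distance at least $\sqrt\lambda/4$. Apply Lemma~\ref{ties}(a) with $t=\lambda^{1/4}L^{-C}$ and $C$ large. Up to a negligible term, it gives $\Pr(a\in\cH,\ M-M'\le t)\le\frac12\Pr(a\in\cH)$. So, up to a negligible term, $\Pr(a\in\cH)\le2E[M-M']/t$.
\end{proof}

\begin{proposition}\label{near}
Let $N$ be Poisson and $\kappa$ sufficiently small. For every function $\psi$ of $M$ with $|\psi|\le1$,
$$
|E[\psi\,(Z-d(a))]|\lesssim\lambda^{-\alpha/160}.
$$
\end{proposition}

\begin{proof}
Put $\ell=\lambda^{1/40}$, $R=\ell^6$ and $R'=\ell^{16}$. Let $\chi$ equal $1$ on $[0,\ell]$, vanish on $[2\ell,\infty)$, and be linear in between. If $\mu(D)>\ell$ then $\diam\cE\gtrsim\ell$. Since $\mu(D)$ is a function of $\cE$, summing Proposition~\ref{far} over dyadic scales gives
\begin{equation}\label{tail}
|E[\psi Z\,(1-\chi(\mu(D)))]|\lesssim\ell^{-\alpha/4}.
\end{equation}

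\emph{Step 1: separating the cuts.} Partition $\F$ by a uniformly shifted lattice of cubes of side $R$. For a cell $Q$, let $Q^+$ be the part of $\F$ within distance $R'$ of its cube. Call $Q$ \emph{regular} if $Q^+$ is a product of intervals in the cut coordinates and each such side of $Q$ has length at least $\ell^4$.

Fix a regular cell. Let $\Xi$ be the set of points lying in two or more of the slabs of $Q^+$. Slabs on the same axis are disjoint, so $\mu(\Xi)\lesssim R'^2/\lambda=\ell^{-8}$. Let $B_j$ be the set of points, in the $j$th slab of $Q$ and outside $\Xi$, whose label changes when cut $j$ passes over them. These sets are disjoint. Each cut has a face of area at least $\delta^{k-1}$, so $m_j=\mu(B_j)$ satisfies $\ell^4\lesssim m_j=O(R)$. Put $n_j=N(B_j)$.

Order the sample points of $B_j$ along the axis of cut $j$. Give each point a \emph{step}: its sign times the label it receives when it is left of the cut. Let $\cG$ be generated by the ordered sequences of steps and by the signed points outside $\bigcup_jB_j$. Let $S_{\rm out}$ be the part of $S$ due to those outside points.

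If $N(\Xi)=0$, then on $Q^+$ the function $S$ is a sum of functions of one cut each. As cut $j$ crosses its range in $Q$, its term moves by twice the partial sums of the $j$th sequence of steps. The maxima of $S$ over $Q$ and over $Q^+\setminus Q$ are then determined by $\cG$. So $\cG$ contains the event $H_Q$ defined by the conditions
\begin{gather*}
N(\Xi)=0,\qquad |n_j-m_j|\le L^2\sqrt{m_j}\ \text{ for all }j,\\
\max_QS>\max_{Q^+\setminus Q}S,\qquad \max_QS>\max_{\F\setminus Q^+}S_{\rm out}+\sum_jn_j .
\end{gather*}
On $H_Q$ we have $\cE\subset Q$, and $M$ is determined by $\cG$. The events $H_Q$ are therefore disjoint. Let $H$ be their union over regular cells.

\emph{Step 2: the event $H$ is typical.} We show that
\begin{equation}\label{typical}
\Pr(\mu(D)\le2\ell,\ H^c)\lesssim\ell^{-2}.
\end{equation}
If $\mu(D)\le2\ell$, then $\diam\cE\lesssim\ell$ by \eqref{geom}. Except with probability $O(\ell^{-2})$, the cube of radius $\ell^4$ about $a$ is not split by the lattice. In that case $\cE$ lies in the cell $Q$ of $a$. In Model I this cell is regular except with probability $\lesssim\ell^{-10}$, by Lemma~\ref{boundary}. In Model II the sides of $a$ are at least $2\delta$. The only constraints near $a$ are then $0\le\theta_j\le1$, so the cell is regular.

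Put $t=L^2R$. By Lemma~\ref{ties}(a), $\cE_t\subset\cB(a,R')$ except with probability $\lesssim R/\sqrt{R'}=\ell^{-2}$. On $\Omega$ we have $2\sum_jn_j\le t$. These facts give every condition of $H_Q$ except $N(\Xi)=0$.

Suppose that $\cE_t\subset\cB(a,R')$ and that a sample point $x$ lies in $\Xi$. The anchor of the sample with $x$ deleted belongs to $\cE_2$, and hence to $\cB(a,R')$. So $x$ is within $3R'/\lambda$ of two cuts, on different axes, of an anchor computed without $x$. By the Mecke formula for Poisson processes (Last and Penrose, 2017, Theorem 4.1), the expected number of such points equals the expected $\mu$-mass of the corresponding region for the full sample. This is $\lesssim R'^2/\lambda=\ell^{-8}$, which proves \eqref{typical}.

\emph{Step 3: counting spacings.} On $H_Q$, the set $\cE$ is a product of sets of positions, one for each cut. Let $q_j$ be the number of steps between the first and the last maximum of the $j$th sequence of partial sums. These steps are exactly the sample points of $D\cap B_j$, and they sum to zero. Therefore
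$$
2A=\sum_jq_j .
$$
The $n_j$ points divide $B_j$ into $n_j+1$ spacings along the axis of the cut. Up to a null set, $D\cap B_j$ consists of $q_j+1$ consecutive spacings, whose indices are determined by $\cG$. Steps are independent of positions. Hence, given $\cG$, the masses of the spacings are distributed as the spacings of $n_j$ uniform points in $[0,m_j]$. On $H_Q$ this gives
$$
E[\mu(D\cap B_j)\mid\cG]=(q_j+1)\frac{m_j}{n_j+1},\qquad\Big|\frac{m_j}{n_j+1}-1\Big|\lesssim\ell^{-2}.
$$
The rest of $D$ lies in $\Xi$. Subtracting $2A$ leaves one unit for each cut. Since $\psi$ and $A$ are determined by $\cG$ on $H_Q$, summing over cells gives
\begin{equation}\label{count}
|E[\psi\,\chi(2A)\,(Z-d(a));H]|\lesssim\ell^{-1}.
\end{equation}

\emph{Step 4: removing the cutoffs.} If $\mu(D)\le2\ell$ then $|Z|\lesssim\ell$. By \eqref{typical}, restricting $E[\psi Z\chi(\mu(D))]$ to $H$ changes it by $\lesssim\ell^{-1}$.

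On $H$ the set $D\setminus\Xi$ is simple, so $|Z|\lesssim\sqrt{\mu(D)}+1$. Thus $\chi(\mu(D))$ and $\chi(2A)$ can differ only if $\ell/2\le\mu(D)\le3\ell$. This has probability $\lesssim\ell^{-1/2}$, by Lemma~\ref{ties}(a). When it happens,
$$
|Z|\,|\chi(\mu(D))-\chi(2A)|\le Z^2/\ell\lesssim1 .
$$
So changing the cutoff costs $\lesssim\ell^{-1/2}$. The same estimates give $E[1-\chi(2A)1_H]\lesssim\ell^{-1/2}$. Together with \eqref{tail} and \eqref{count}, this proves the proposition.
\end{proof}

\subsection{The expansion and consistency}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\gamma=\alpha/200$, and take $\kappa$ small enough for all the preceding estimates. For a fixed sample size $N\ge1$, let
$$
p_N=E[\varphi'(\xi_N)P(D_N)],\qquad y_N=E[\varphi'(\xi_N)A_N],\qquad z_N=Np_N-2y_N .
$$
We know that $p_N=O(N^{-1/2})$, $y_N=O(N^{1/2})$ and, by \eqref{crude}, $z_N=O(N^{C\kappa})$. Define the Poisson average
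$$
\zeta(\lambda)=\sum_{N\ge1}e^{-\lambda}\frac{\lambda^N}{N!}(\lambda p_N-2y_N)=E[\varphi'(M/\sqrt N)Z;\ N\ge1].
$$
On $\Omega$ we have $|M/\sqrt N-M/\sqrt\lambda|\lesssim\lambda^{-1/2}$, and $E|Z|\lesssim1$. So Proposition~\ref{near} gives, for small $\kappa$,
\begin{equation}\label{zeta}
\zeta(\lambda)=E[\varphi'(M/\sqrt\lambda)\,d(a)]+O(\lambda^{-\gamma}).
\end{equation}

To return to fixed sample sizes, let $\omega_N$ be the probability that a gamma variable with shape $N+\frac12$ and unit scale lies in $[m,m']$. Then
$$
\int_m^{m'}\frac{\zeta(\lambda)}{\lambda^{3/2}}\,d\lambda=\sum_{N\ge1}\Big(\frac{\Gamma(N+\frac12)}{N!}\,\omega_Np_N-2\,\frac{\Gamma(N-\frac12)}{N!}\,\omega_{N-1}y_N\Big).
$$
The two ratios are $N^{-1/2}(1+O(1/N))$ and $N^{-3/2}(1+O(1/N))$. Terms with $N<m/2$ are exponentially small. Also $\sum_N|\omega_N-\omega_{N-1}|\le2$, since $\omega_N$ is a difference of two monotone sequences in $[0,1]$. The integral is therefore $\sum_N\omega_Nz_NN^{-3/2}+O(1/m)$.

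By concentration of the gamma law, $\sum_N|\omega_N-1_{m<N\le m'}|\,N^{-3/2+C\kappa}=O(m^{-1+C\kappa})$. Insert this in \eqref{id} and let $m'\to\infty$. We obtain
\begin{equation}\label{final}
E\varphi(\xi)-E\varphi(\xi_m)=\int_m^\infty\frac{\zeta(\lambda)}{2\lambda^{3/2}}\,d\lambda+O(m^{-1+C\kappa}).
\end{equation}

In Part 1, \eqref{zeta} and \eqref{crude} give $\zeta(\lambda)=d\,E\varphi'(\xi)+O(\lambda^{-\gamma})$. So the right side of \eqref{final} is $d\,m^{-1/2}E\varphi'(\xi)+O(m^{-1/2-\gamma})$. By Taylor's formula and \eqref{crude}, the difference $E\varphi(\xi_m+d/\sqrt m)-E\varphi(\xi_m)$ has the same expansion. This proves Part 1.

In Part 2, take $\varphi(x)=x$. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely one maximizer (Kim and Pollard, 1990, Lemma 2.6). This applies to $G$. The maxima of $S/\sqrt\lambda$ over the separate shapes converge jointly in law to those of $G$. So the shape of $a$ converges in law to the shape of $f^*$. Thus $\zeta(\lambda)\to E\,d(f^*)$, and \eqref{final} gives the claim.
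\end{proof}

\begin{theorem}\label{consistent}
Under the assumptions of Part 1 of Theorem~\ref{thm}, there is $n_0=n_0(\F,P)$ such that, for all $n\ge n_0$ and $W\ge1$, the output of Algorithm \#1 satisfies
$$
\Pr(\hat d\ne d)\le2\exp\Big(-\frac{W}{512\,n}\Big).
$$
In particular, $\hat d$ is consistent when $n\to\infty$ and $W/n\to\infty$.
\end{theorem}

\begin{proof}
The statistic in Step 4 has mean $EM_{8n}-2EM_{2n}=d+O(n^{-\gamma})$. For large $n$ this is within $1/4$ of $d$. Changing one of the $8nW$ labeled points in the larger experiments changes the statistic by at most $2/W$. Changing one of the $2nW$ points in the smaller experiments changes it by at most $4/W$. The squares of these bounds sum to $64n/W$. The bounded differences inequality (McDiarmid, 1989), at deviation $1/4$, gives the result.
\end{proof}

\section{Examples}\label{sec4}

\paragraph{Boxes.} The boxes in $[0,1]^k$ have $d_{VC}=2k$. So Algorithm \#1 recovers their VC dimension exactly, without knowing $k$ or the density. For $k=1$, Theorem~\ref{thm} reads $EM_N=\sqrt{2\pi N}-2+o(1)$. Equivalently, the largest rise of a simple random walk of length $N$ has mean $\sqrt{\pi N/2}-1+o(1)$.

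\paragraph{Trees.} Consider decision trees with $d$ splits, each of which separates different labels somewhere. Require the thresholds on any one variable to be at least $\delta$ from each other and from the ends of its range. The structure of the tree, its leaf labels, and the order of its thresholds determine a shape. Hence any family of such structures is an instance of Model I, and its second coefficient is the number of splits. The same holds for rule lists and other Boolean combinations of threshold tests.

\paragraph{Stumps.} Take $P$ uniform and allow a single cut on any one of the $k$ variables. The $k$ stumps that cut at $1/2$ are orthogonal, so $w$ is at least the expected maximum of $k$ independent standard normal variables. It grows without bound in $k$, while the second coefficient stays equal to $1$. Searching over variables raises the first term and leaves the second unchanged.

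\section{Conclusions}\label{sec5}

For the classes studied here, the dimension can be measured from the maximal discrepancy with the amplitude left free. The curve to fit is $w/\sqrt{2n}-d/(2n)$. The amplitude $w$ governs how well the class fits noise, and $d$ counts its continuous parameters. Proposition~\ref{identity} explains where the second term comes from: it is produced by ties among the best fits. Propositions~\ref{far} and~\ref{near} show that only local ties matter and that each cut contributes one unit.

The result has limits. The number of cuts equals the VC dimension for boxes, but it need not do so for trees. Model I assumes a fixed, arbitrarily small spacing between cuts, and we have removed this assumption only for boxes. We treat the maximal discrepancy computed by an exact minimizer, and make no claim about its cross-validated or bootstrapped variants. The exponent $\gamma$ from the proof is small, so the proof gives no practical value of $n_0$.

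Finally, the last part of the argument needs the cuts to act on separate sets of sample points. This fails for oblique linear classifiers. We do not know whether their discrepancy has a second term that is independent of the input distribution.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item R. J. Adler and J. E. Taylor (2007). \emph{Random Fields and Geometry}. Springer.
\item S. Asmussen, P. Glynn and J. Pitman (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5, 875--896.
\item V. Chernozhukov, D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.
\item V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
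\item B. Efron (1965). The convex hull of a random set of points. \emph{Biometrika} 52, 331--343.
\item P. Erd\H{o}s (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.
\item M. L. Hogan and D. Siegmund (1986). Large deviations for the maxima of some random fields. \emph{Adv. Appl. Math.} 7, 2--22.
\item J. Kim and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item G. Last and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item C. R. Loader (1991). Large-deviation approximations to the distribution of scan statistics. \emph{Adv. Appl. Probab.} 23, 751--771.
\item M. E. Lopes and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\item T. J. Lyons and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
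\item C. McDiarmid (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item D. J. McDonald, C. R. Shalizi and M. Schervish (2011). Estimated VC dimension for risk bounds. arXiv:1111.3404.
\item M. Mpoudeu and B. Clarke (2018). Model selection via the VC dimension. arXiv:1808.05296.
\item R. O'Donnell, R. A. Servedio and L.-Y. Tan (2019). Fooling polytopes. \emph{Proc. 51st ACM Symposium on Theory of Computing}, 614--625.
\item X. Shao, V. Cherkassky and W. Li (2000). Measuring the VC-dimension using optimized experimental design. \emph{Neural Computation} 12, 1969--1986.
\item D. Siegmund (1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11, 701--719.
\item A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item V. Vapnik, E. Levin and Y. Le Cun (1994). Measuring the VC-dimension of a learning machine. \emph{Neural Computation} 6, 851--876.
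\end{list}

\end{document}
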